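# Detection Limits for Quantile Mediation under Uncertain Margins

Claude

*Autonomous unpublished manuscript*

## Summary

Chen et al. (2024) test for quantile mediation in a Gaussian copula model with correctly specified parametric margins, and suggest that flexible margins could be used instead. We determine how far this extension can go when the copula is retained and the type I error is controlled uniformly. Suppose that the structural coefficients are bounded, and that a test must tolerate a Kullback–Leibler error $u^2\to0$ in the exposure margin and errors $v^2\le u^2$ in the other two. At the correctly specified model, the smallest detectable departure from a fixed null point has order $n^{-1/2}+u^2$ when the direct and indirect effects share a sign, and $n^{-1/2}+v^2$ when their signs differ. If either edge leaving the exposure vanishes at the null point, the order is instead $n^{-1/2}+uv$. One rank test attains all three bounds. We also obtain sharp sign-dependent rates for nonparametric margins with Hölder index at most one. Finally, with continuous confounders, unbounded coefficients and an unrestricted exposure margin, we find exactly which alternatives are undetectable when the other two margins are known.

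*Some key words:* Composite null hypothesis; Gaussian copula; Generalized structural equation model; Kendall's tau; Minimax lower bound.

## 1. Introduction

Mediation analysis asks whether an exposure affects an outcome through an intermediate variable. For quantiles of the outcome, Chen et al. (2024) address this question in the generalized structural equation model (SEM) of Hao et al. (2025). Confounders enter three marginal regressions, and a Gaussian copula carries the exposure–mediator coefficient $\alpha$, the mediator–outcome coefficient $\beta$ and the direct coefficient $\gamma$. They reduce the null hypothesis to $\alpha\beta=0$ and study alternatives at distance $n^{-1/2}$ from it. Their theory takes the marginal models to be correct. Their appendix proposes semiparametric and nonparametric margins as an extension.

This extension raises three difficulties. First, the structural equations involve the normal score of the exposure. An error in the exposure margin therefore acts as measurement error, which can create spurious mediation (Valeri et al., 2017). Second, nonparametric margins need not have a location–scale form, so confounding cannot be removed by subtracting regression functions. Third, the effect of marginal errors changes across the composite null.

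The ingredients of our rates are familiar from other problems. Robins et al. (2009) and Shen et al. (2020) give minimax bounds for second-order functionals under smoothness assumptions. Balakrishnan et al. (2023) do so given only the accuracy of working models. Donoho (1988) shows that some functionals admit inference from one side only. Gijbels et al. (2015) and Portier & Segers (2018) give sufficient conditions for root-$n$ estimation of a copula when a covariate affects only the margins. Nearby observations are used to test conditional independence by Kim et al. (2022) and Chen, Hore & Barber (2026), and under a monotonicity assumption by Hore et al. (2025). To our knowledge, none of this work gives the detection limits for mediation in the generalized SEM.

In this paper we show that those limits depend on the type of mediation. Following Zhao et al. (2010), call mediation *complementary* if the direct and indirect effects share a sign, and *competitive* if their signs differ. We take the exposure margin to be the least regular of the three. Near a null point with $\alpha\gamma\ne0$, complementary mediation is limited by the exposure error that the analyst cannot rule out. Competitive mediation is limited only by the exposure error actually present, together with the uncertainty in the other margins. The two rates can differ by a power of $n$. The upper bounds use an exact representation: under a Gaussian copula, arbitrary differences between the margins of two subjects act on their comparison as an independent random shift.

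Section 2 sets up the problem, Section 3 gives the lower bounds, and Section 4 constructs a test that attains them. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Quantile Mediation Effect under Uncertain Margins

### 2.1. Definition of the model

We observe $n$ independent copies of $(X,V)$, where $X\in\mathbb R^p$ contains the confounders and $V=(V_1,V_2,V_3)=(S,M,Y)$ contains the exposure, mediator and outcome. The conditional distribution function $F_k(\cdot\mid x)$ of $V_k$ is assumed continuous. Put $Z_k=\Phi^{-1}\{F_k(V_k\mid X)\}$.

The generalized SEM states that $Z$ is independent of $X$ and has law $N\{0,R(\theta)\}$. Here $\theta=(\alpha,\beta,\gamma)$, and the correlation matrix $R(\theta)$ has entries
$$
\rho_{12}=\frac{\alpha}{\delta_M},\qquad \rho_{13}=\frac{\eta}{\delta_Y},\qquad \rho_{23}=\frac{\alpha\eta+\beta}{\delta_M\delta_Y},
$$
with $\eta=\alpha\beta+\gamma$, $\delta_M=(1+\alpha^2)^{1/2}$ and $\delta_Y=(1+\beta^2+\eta^2)^{1/2}$. We write
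$$
A=\rho_{12}\rho_{13}=\frac{\alpha\eta}{\delta_M\delta_Y},\qquad G=\rho_{23}-\rho_{12}\rho_{13}=\frac{\beta}{\delta_M\delta_Y}.\tag{2.1}
$$

Assume sequential ignorability, and consider two exposure levels with distinct normal scores. By Theorem 1 of Chen et al. (2024), the quantile natural indirect effect at any quantile level is zero exactly when
$$
H_0:\ \alpha\beta=0
$$
holds. Their formulas also show that the product of the direct and indirect effects has the sign of $\alpha\beta\gamma$.

### 2.2. Conditions on the margins

Let $\mathrm{KL}(F,H)=\int\log(dF/dH)\,dF$. Both classes below consist of generalized SEMs with $\theta\in[-B,B]^3$, for a fixed $B$.

*Condition 1 (Working margins).* Fix an atomless law for $X$ and continuous working margins $F_k^\circ$. A law belongs to $\mathcal W(u,v)$ if $E\,\mathrm{KL}\{F_k(\cdot\mid X),F_k^\circ(\cdot\mid X)\}$ is at most $u^2$ for $k=1$ and at most $v^2$ for $k=2,3$.

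*Condition 2 (Hölder margins).* Fix $L>0$, and let $X$ have any law on $[0,1]^p$. A law belongs to $\mathcal H(a,b)$ if, for all $x,x'$, $\mathrm{KL}\{F_k(\cdot\mid x),F_k(\cdot\mid x')\}$ is at most $L\|x-x'\|_\infty^{2a}$ for $k=1$ and at most $L\|x-x'\|_\infty^{2b}$ for $k=2,3$.

The working margins may be fitted by any method on an independent sample. Condition 2 covers normal regressions with Hölder means and gamma regressions with Hölder log-means, at fixed dispersion. It imposes no smoothness in the response.

### 2.3. Analytic tasks

Fix $\theta_0=(\alpha_0,\beta_0,\gamma_0)\in(-B,B)^3$ with $\alpha_0\beta_0=0$, and nonzero numbers $d_\alpha,d_\beta$. Consider the alternatives
$$
\theta(\delta)=(\alpha_0+d_\alpha\delta,\ \beta_0+d_\beta\delta,\ \gamma_0),\qquad\delta>0.
$$
The local model of Chen et al. (2024) has $\delta=n^{-1/2}$. We call the alternatives *complementary*, *neutral* or *competitive* according as $\alpha_0\gamma_0d_\beta$ is positive, zero or negative. The neutral case includes the singular null $\alpha_0=\beta_0=0$.

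A test has level $\omega\in(0,1)$ over a class if it rejects with probability at most $\omega$ at every law in the class satisfying $H_0$. We distinguish the class over which the level must hold from the class over which power is required.

*Setting I.* The level holds over $\mathcal W(u,v)$, and power is required over $\mathcal W(u',v)$. Here $0\le v\le u'\le u$ may depend on $n$, and $u\to0$.

*Setting II.* The level holds over $\mathcal H(a,b)$, and power is required over $\mathcal H(a',b)$. Here $0<a\le a'\le b\le1$ are fixed. In the neutral case we take $a'=a$.

Let $\mathcal P(\delta)$ consist of the laws in the power class with parameter $\theta(\delta)$. Put
$$
r(\sigma)=n^{-1/2}\vee n^{-2\sigma/(2\sigma+p)}.
$$
We show that the smallest detectable $\delta$ has the order $r_n$ in Table 1.

**Table 1.** Detection rates $r_n$.

| Alternatives | Setting I | Setting II |
|---|---|---|
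| Complementary | $n^{-1/2}\vee u^2$ | $r(2a)$ |
| Neutral | $n^{-1/2}\vee uv$ | $r(a+b)$, with $a'=a$ |
| Competitive | $n^{-1/2}\vee u'^2$ | $r(2a')$ |

## 3. Limits of Detection

**Theorem 1.** *In Setting I or II, for every $\epsilon>0$ there is $c>0$ such that the following holds for all large $n$. If $0<\delta\le cr_n$, every level-$\omega$ test has power at most $\omega+\epsilon$ at some law in $\mathcal P(\delta)$. In Setting I with $u'=v$, this law can be taken to have exactly the working margins.*

By the last assertion, protection against marginal error costs power even when no error is present. Together with Theorem 3 below, Theorem 1 says exactly when root-$n$ detection survives. At the working model, the necessary and sufficient condition is $u=O(n^{-1/4})$ in the complementary case, $uv=O(n^{-1/2})$ in the neutral case, and $v=O(n^{-1/4})$ in the competitive case.

*Example 1.* Let $p=4$ and $\alpha_0,\gamma_0>0$. Suppose that all three margins have Hölder index one, but that the analyst will assume only index $1/2$ for the exposure. Then $a=1/2$ and $a'=b=1$. A negative $\beta$ is detectable at order $n^{-1/2}$, whereas a positive $\beta$ must reach order $n^{-1/3}$.

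With no restriction on the exposure margin, some fixed alternatives cannot be detected at any sample size.

**Theorem 2.** *Let $P$ be a generalized SEM with $\alpha\beta\neq0$ and an atomless law for $X$. Consider the class of generalized SEMs having the same law for $X$ and the same margins $F_2,F_3$, with any $\theta\in\mathbb R^3$ and any continuous $F_1$.*

*(i) If $\beta\gamma(\alpha-\beta\gamma)\ge0$ at $P$, then for every $n$, every test of level $\omega$ over this class has power at most $\omega$ at $P$.*

*(ii) Otherwise, there are tests of level $\omega$ over this class whose power at $P$ tends to one.*

The interior of the region in (i) is the classical region where three variables admit a one-factor representation; see Bekker & de Leeuw (1987). The proof hides part of the exposure in the confounders, in the spirit of Shah & Peters (2020).

*Example 2.* The first power experiment of Chen et al. (2024) has $\alpha=\beta\le0.2$ and $\gamma=0.5$, so that $\beta\gamma(\alpha-\beta\gamma)=\alpha^2/4$. All its alternatives fall under (i). So does every alternative with complete mediation, $\gamma=0$. Power above the level at these alternatives thus requires a restriction on the class in Theorem 2, such as a model for the exposure.

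## 4. Matched Sign Test

### 4.1. Formulation

**Proposition 1.** *Let $Z,Z'$ be independent $N(0,R)$ vectors, where $R$ is a correlation matrix. Let $V_k=q_k(Z_k)$ and $V_k'=q_k'(Z_k')$, where $q_k,q_k'$ are nondecreasing, and suppose that their laws $P_k,P_k'$ are atomless. Put $D=(Z-Z')/\sqrt2$. There is a random vector $t\in[-\infty,\infty]^3$, independent of $D$, such that almost surely*
$$
\operatorname{sign}(V_k-V_k')=\operatorname{sign}(D_k+t_k)\qquad(k=1,2,3).
$$
*For every atomless law $H$,*
$$
E(t_k^2\wedge1)\le16\{\mathrm{KL}(P_k,H)+\mathrm{KL}(P_k',H)\}.
$$

We apply this result to $N$ disjoint pairs of subjects, which we call a matching.

In Setting I, replace $V_{ik}$ by $F_k^\circ(V_{ik}\mid X_i)$ and pair consecutive subjects. Take $H$ to be uniform. The transformation does not increase Kullback–Leibler divergence, and finite divergence makes the transformed laws atomless.

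In Setting II, choose a bandwidth $h$ and divide $[0,1]^p$ into $\lceil1/h\rceil^p$ equal cubes. Within each cube, pair subjects in index order, leaving at most one unpaired. Take $H=P_k'$, and define $(u,u',v)=L^{1/2}(h^a,h^{a'},h^b)$. Statements about such a matching are conditional on the confounders.

Let $t$ have the average of its laws over the pairs, and put $m^2=E(t_1^2\wedge1)$. In both settings,
$$
m\le 1\wedge6u,\qquad E(t_k^2\wedge1)\le36v^2\quad(k=2,3),\tag{4.1}
$$
and $m\le6u'$ in the power class. We use a matched Kendall statistic, as in Quade (1974):
$$
\hat\rho_{kl}=\sin\Big\{\frac{\pi}{2N}\sum_{(i,j)}\operatorname{sign}(V_{ik}-V_{jk})\operatorname{sign}(V_{il}-V_{jl})\Big\}.
$$
Set $\hat A=\hat\rho_{12}\hat\rho_{13}$ and $\hat G=\hat\rho_{23}-\hat A$.

**Proposition 2.** *For either matching, there are numbers $0\le\Lambda\le\lambda\le1$ with $cm^2\le1-\Lambda\le Cm^2$ such that, with probability at least $1-\epsilon$,*
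$$
|\hat\rho_{12}-\lambda\rho_{12}|+|\hat A-\Lambda A|+|\hat G-G-(1-\Lambda)A|\le C(mv+v^2+N^{-1/2}).\tag{4.2}
$$
*The positive constants depend only on $B$ and $\epsilon$.*

The exposure error thus contributes a bias $(1-\Lambda)A$ to $\hat G$. Its size is unknown, but it always has the sign of $A$.

### 4.2. Implementation of the test

Put $e_0=N^{-1/2}+uv$ and $e_1=N^{-1/2}+v^2$. A nonempty matching rejects $H_0$ if
$$
|\hat\rho_{12}|>Ke_0\quad\text{and}\quad|\hat G|>K(e_0+u^2|\hat A|),\tag{4.3}
$$
or if
$$
\hat A^2>Ke_1\quad\text{and}\quad\hat A\hat G<-Ke_1.\tag{4.4}
$$
Rule (4.3) allows for the largest possible bias. Rule (4.4) uses its sign and does not involve $u$.

In Setting I we use the single matching described above. In Setting II we use the three bandwidths
$$
h=n^{-2/\{(2\sigma\wedge p)+p\}},\qquad\sigma\in\{2a,\ a+b,\ 2a'\},\tag{4.5}
$$
and reject if any of the three matchings does.

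**Theorem 3.** *In Setting I or II, there is $K$, depending only on $B$ and $\omega$, for which the test has level $\omega$ for all large $n$. For every $\epsilon>0$ there are $C,\delta_0>0$ such that, for all large $n$, its power is at least $1-\epsilon$ throughout $\mathcal P(\delta)$ whenever $Cr_n\le\delta\le\delta_0$.*

The test does not use $\theta_0$ or the type of alternative. In Setting I it does not use $u'$, so it adapts to the true exposure error against competitive mediation. Theorem 1 rules out such adaptation against complementary mediation. In Setting II the test estimates no margin, and the choice of $a'$ does not affect its validity.

## 5. Concluding Remarks

The three margins of the generalized SEM do not play interchangeable roles. Detecting weak complementary mediation at the root-$n$ rate requires an accurate exposure model, even when the other two margins are known. Competitive mediation is protected by the direction of the bias.

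The results assume a Gaussian copula that does not vary with the confounders. Theorems 1 and 3 are sharp in order only: we have not optimized $K$ or studied the test numerically. In Setting II, we have not determined the rates for smoothness above one or for neutral alternatives with $a'>a$.

## Appendix

Constants may change from line to line and do not depend on $n$ or $\delta$. Total variation distance is denoted by TV.

### A.1. Proof of Proposition 1

The vector $W=(Z+Z')/\sqrt2$ is independent of $D$. Fix $k$ and omit it from the notation. For each $w$, the function
$$
d\mapsto q\{(w+d)/\sqrt2\}-q'\{(w-d)/\sqrt2\}
$$
is nondecreasing. Let $-t(w)$ be the infimum of the set where it is positive, and take $t=t(W)$. The events $V=V'$ and $D+t=0$ have probability zero, which proves the representation.

Suppose that both divergences are finite, and identify $H$ with its distribution function. Put
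$$
e=\Phi^{-1}[H\{q(Z)\}]-Z,\qquad e'=\Phi^{-1}[H\{q'(Z')\}]-Z'.
$$
The inequality of Talagrand (1996) states that, for nondecreasing $T$ and standard normal $Z$,
$$
E\{T(Z)-Z\}^2\le2\,\mathrm{KL}\{\text{law of }T(Z),\,N(0,1)\}.
$$
By data processing, $Ee^2\le2\mathrm{KL}(P,H)$ and $Ee'^2\le2\mathrm{KL}(P',H)$.

Let $\mathcal E$ be the event that $V-V'$ and $D$ have opposite signs. On $\mathcal E$,
$$
|Z-Z'|\le|e|+|e'|\le2(|e|\vee|e'|).
$$
Given $Z$, the density of $Z'$ is at most $\phi(0)$, so
$$
E\{|Z-Z'|\,I(|Z-Z'|\le2|e|)\}\le4\phi(0)Ee^2.
$$
The same bound holds with $e'$. Hence
$$
E\{|D|I(\mathcal E)\}\le2^{5/2}\phi(0)\{\mathrm{KL}(P,H)+\mathrm{KL}(P',H)\}.
$$
On the other hand, independence of $D$ and $t$ gives
$$
E\{|D|I(\mathcal E)\}=E\int_0^{|t|}y\phi(y)\,dy=\phi(0)E\{1-\exp(-t^2/2)\}.
$$
This is at least $\phi(0)\{1-\exp(-1/2)\}E(t^2\wedge1)$. Since $2^{5/2}/\{1-\exp(-1/2)\}<16$, the bound follows. ∎

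### A.2. Proof of Proposition 2

Let $D_1,D_2$ be standard normal with correlation $\sin\vartheta$, and put
$$
\Psi(\vartheta;s,t)=\frac\pi2E\{\operatorname{sign}(D_1+s)\operatorname{sign}(D_2+t)\}.
$$
The derivative of the bivariate normal distribution function in its correlation equals its density (Plackett, 1954). Therefore
$$
\Psi(\vartheta;s,t)=\frac\pi2\{2\Phi(s)-1\}\{2\Phi(t)-1\}+\int_0^\vartheta f_y(s,t)\,dy,
$$
where
$$
f_y(s,t)=\exp\Big(-\frac{s^2-2st\sin y+t^2}{2\cos^2y}\Big)\le\exp\{-(s^2+t^2)/4\}.
$$
Because $\theta$ is bounded, $\cos y$ is bounded away from zero for all the angles that occur.

Write $\bar s=|s|\wedge1$ and $\bar t=|t|\wedge1$. Differentiation gives $|\partial_tf_y|\le C(\bar s+\bar t)$. Integrate this when $|t|\le1$, and use $0\le f_y\le1$ otherwise. As $|2\Phi(s)-1|\le\bar s$, we obtain
$$
|\Psi(\vartheta;s,t)-\Psi(\vartheta;s,0)|\le C(\bar s\bar t+\bar t^2).\tag{A.1}
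$$
Also $c\bar s^2\le1-f_y(s,0)\le C\bar s^2$. Both bounds extend to infinite shifts by continuity.

Take $\vartheta=\arcsin\rho_{1k}$ for $k=2,3$. If $\vartheta\ne0$, then $E\Psi(\vartheta;t_1,0)=\mu\vartheta$, where $\mu\in[0,1]$ and $cm^2\le1-\mu\le Cm^2$. Set $\lambda_k=\sin(\mu\vartheta)/\sin\vartheta$. By the mean value theorem, $\lambda_k$ satisfies the same bounds as $\mu$, with new constants. If $\vartheta=0$, set $\lambda_k=1-m^2$.

Let $\tilde\rho_{kl}=\sin\{E\Psi(\arcsin\rho_{kl};t_k,t_l)\}$. By (A.1), (4.1) and the Cauchy–Schwarz inequality,
$$
|\tilde\rho_{1k}-\lambda_k\rho_{1k}|\le C(mv+v^2).
$$
The same argument for coordinates 2 and 3 gives $|\tilde\rho_{23}-\rho_{23}|\le Cv^2$.

The pairs are independent. By Hoeffding's inequality, with probability at least $1-\epsilon$,
$$
\max_{k<l}|\hat\rho_{kl}-\tilde\rho_{kl}|\le(\pi/2)\{2\log(6/\epsilon)/N\}^{1/2}.
$$
All these correlations lie in $[-1,1]$, so (4.2) follows with $\lambda=\lambda_2$ and $\Lambda=\lambda_2\lambda_3$. ∎

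### A.3. Proof of Theorem 3

Each matching has $u\to0$, so $\lambda\ge\Lambda\ge1/2$ for large $n$. The right side of (4.2) is at most $Ce_0$.

*Level.* Work on the event (4.2) with $\epsilon=\omega/3$. It suffices to show that neither rule rejects on this event when $K$ is large.

If $\alpha=0$, then $|\hat\rho_{12}|\le Ce_0$. If $\beta=0$, then $G=0$ and $|A|\le2|\hat A|+Ce_0$, so
$$
|\hat G|\le(1-\Lambda)|A|+Ce_0\le C(u^2|\hat A|+e_0).
$$
In both cases (4.3) fails.

For (4.4), take $K\ge1$ and suppose that $\hat A^2>Ke_1$. Then $e_1<1$, and
$$
|\hat A-\Lambda A|\le C(mv+e_1)\le2Ce_1^{1/2}\le|\hat A|/2
$$
when $K$ is large. Thus $A$ has the sign of $\hat A$, and $|A|\ge|\hat A|/2$. In particular $\alpha\ne0$, so $G=0$ under $H_0$. By (4.2),
$$
\hat A\hat G\ge\frac c2(m|\hat A|)^2-Cv(m|\hat A|)-Ce_1\ge-\frac{C^2v^2}{2c}-Ce_1\ge-Ke_1.
$$
Hence (4.4) fails too. A union bound over at most three matchings proves the level.

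*Number of pairs.* In Setting I, $N=\lfloor n/2\rfloor$. In Setting II, the number $J$ of cubes for a bandwidth in (4.5) satisfies $n\le J\le2^ph^{-p}$. Let $T$ be $n$ minus the number of occupied cubes, so that $N\ge T/2$. Concavity of $y\mapsto1-(1-y)^n$ and Bonferroni's inequality give
$$
ET\ge n-J\{1-(1-1/J)^n\}\ge\binom n2J^{-1}-\binom n3J^{-2}\ge\frac{n(n-1)}{3J}.
$$
Deleting a subject lowers $T$ by one if the subject shares a cube, and leaves $T$ unchanged otherwise. At most $2T$ subjects share a cube. The Efron–Stein inequality therefore gives $\operatorname{var}T\le2ET$.

Since $n^2h^p=r(\sigma)^{-2}\to\infty$, Chebyshev's inequality shows that $N^{-1/2}\le Cr(\sigma)$ with probability tending to one, uniformly in the law of $X$. Also $h^\sigma\le r(\sigma)$.

*Power.* Use (4.2) with $\epsilon/2$. By (2.1), for sufficiently small $\delta_0\le1$ and $\delta\le\delta_0$, both $|\rho_{12}|$ and $|G|$ are at least $c\delta$. Hence
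$$
|\hat\rho_{12}|\ge c\delta-Ce_0,\qquad|\hat G|-Ku^2|\hat A|\ge c\delta-Cu^2|A|-Ce_0.
$$

In the complementary case, $|A|\le1$, so (4.3) holds once $\delta\ge C(N^{-1/2}+u^2)$.

In the neutral case, either $\alpha=O(\delta)$, or $\beta_0=\gamma_0=0$ and $\eta=O(\delta)$. Thus $u^2|A|=o(\delta)$, and (4.3) holds once $\delta\ge C(N^{-1/2}+uv)$.

In the competitive case, $|A|\ge c$ and $AG\le-c\delta$. Put $e_2=N^{-1/2}+u'^2\ge e_1$. Since $m\le6u'$, (4.2) gives $|\hat A-A|+|\hat G-G|\le Ce_2$. Therefore (4.4) holds once $\delta\ge Ce_2$, with $C$ large.

These three bounds give Setting I. In Setting II, apply them with $\sigma=2a$, $a+b$ and $2a'$, respectively. ∎

### A.4. Proof of Theorem 1

*Step 1: the parametric term.* Suppose that $r_n=n^{-1/2}$. Compare $\theta(\delta)$ with $\theta_0$, using the working margins in Setting I and standard normal margins in Setting II. The divergence between the samples is at most $Cn\delta^2$, and Pinsker's inequality proves the claim. We now assume that $r_n>n^{-1/2}$.

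*Step 2: matching covariances.* Every positive definite $3\times3$ matrix $\Sigma$ has correlation matrix $R(\theta)$ for a unique $\theta$, which is continuous in $\Sigma$. Indeed, dividing each row of its Cholesky factor by its diagonal entry gives $(1,0,0)$, $(\alpha,1,0)$ and $(\eta,\beta,1)$. Moreover, $\alpha=0$ exactly when $\Sigma_{12}=0$, and $\beta=0$ exactly when $\Sigma_{11}\Sigma_{23}=\Sigma_{12}\Sigma_{13}$.

Let $\Sigma_1=R\{\theta(\delta)\}$, with entries $\rho_{kl}$, and define $\Sigma_0$ by
$$
\Sigma_0+w_0w_0^{\mathsf T}=\Sigma_1+w_1w_1^{\mathsf T}.\tag{A.2}
$$
The vectors are listed below. We take $\iota=0$ in Setting I and $\iota=1$ in Setting II, and choose $\ell>0$ later.

| Case | $w_1^{\mathsf T}$ | $w_0^{\mathsf T}$ |
|---|---|---|
| Complementary | $0$ | $\big((G/\rho_{23})^{1/2},0,0\big)$ |
| Competitive | $\big((-G/\rho_{23})^{1/2},0,0\big)$ | $0$ |
| Competitive, Setting I with $u'=v$ | $0$ | $\lvert G\rvert^{1/2}(0,1,\operatorname{sign}G)$ |
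| Neutral, $\alpha_0=0$ | $(\iota\ell,0,0)$ | $(\ell,\rho_{12}/\ell,0)$ |
| Neutral, $\alpha_0\ne0$ | $(\iota\ell,0,0)$ | $\big(\ell,0,\{(1-\iota)\rho_{23}\ell^2-G\}/(\rho_{12}\ell)\big)$ |

In the first two rows, $\rho_{23}$ tends to a nonzero number with the sign of $\alpha_0\gamma_0$, and $G$ has the sign of $d_\beta$. The square roots are therefore real. The entries in the first three rows are $O(\delta^{1/2})$. In the last two rows, the second and third coordinates are $O(\delta/\ell)$.

Substitution in (A.2) shows that $\Sigma_0$ has $\alpha=0$ in the fourth row and $\beta=0$ in the others. Our choices below make all the vectors tend to zero. Hence, for large $n$, the eigenvalues of $\Sigma_0,\Sigma_1$ are bounded away from zero, and their parameters lie in $[-B,B]^3$.

For a function $\xi$ and $\nu\in\{0,1\}$, let
$$
U=\xi(X)w_\nu+\varepsilon,\qquad\varepsilon\sim N(0,\Sigma_\nu)\text{ independent of }X.\tag{A.3}
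$$
For fixed $\xi$ this is a generalized SEM. It satisfies $H_0$ when $\nu=0$ and has parameter $\theta(\delta)$ when $\nu=1$. We make $\xi$ random and compare the resulting mixtures.

*Step 3: Setting I.* Take $\ell=c^{1/2}u$ and $\delta\le cr_n$. The first coordinates of $w_0$ and $w_1$ are bounded by $Cc^{1/2}u$ and $Cc^{1/2}u'$, respectively. The other coordinates are bounded by $Cc^{1/2}v$.

Partition the confounder space into $J$ sets of equal probability. Let $\xi$ take independent standard normal values on these sets. Observe
$$
V_k=(F_k^\circ)^{-1}\{\Phi(U_k)\mid X\}.
$$
This transformation is strictly increasing, so it preserves the copula and gives continuous margins.

With probability tending to one as $J\to\infty$, $E_X\xi(X)^2\le2$. On that event, data processing and the formula for normal divergence give
$$
E_X\mathrm{KL}\{F_k(\cdot\mid X),F_k^\circ(\cdot\mid X)\}\le w_{\nu k}^2+(\Sigma_{\nu,kk}-1)^2.
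$$
Here $\Sigma_{1,kk}=1$ and $|\Sigma_{0,kk}-1|\le w_{0k}^2\vee w_{1k}^2$. For small $c$, both laws therefore belong to their required classes.

With probability at least $1-n^2/J$, the subjects fall in distinct sets. Given any such design, (A.2) shows that the $U_i$ are independent with the same normal law under both mixtures. The mixtures are thus within $n^2/J$ in total variation. Letting $J\to\infty$ shows that the infimum of the power over $\mathcal P(\delta)$ is at most $\omega$.

When $u'=v$, we can always use a row with $w_1=0$. The alternative is then the working model itself.

*Step 4: Setting II with Gaussian coefficients.* Steps 4 and 5 adapt the Gaussian prior and moment matching used by Shen et al. (2020) for variance estimation.

Let $X$ be uniform and observe $V=U$. Write $r_n=r(\sigma)$, where now $\sigma<p/2$, and take $h=n^{-2/(2\sigma+p)}$. Then
$$
r_n=h^\sigma=(nh^{p/2})^{-1},\qquad nh^p\le1.
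$$
Take $\ell=c^{1/2}h^a$. In the neutral case $\delta/\ell^2\le h^{b-a}\le1$. Consequently, in every case, the Frobenius norm satisfies
$$
\|w_1w_1^{\mathsf T}-w_0w_0^{\mathsf T}\|_F\le C\delta.
$$

Let $\psi(x)=\prod_{l=1}^p\cos(\pi x_l/2)$ on $[-1,1]^p$, and let $\psi$ vanish elsewhere. It is Lipschitz, and $\sum_{j\in\mathbb Z^p}\psi(x-j)^2=1$. Set
$$
\xi(x)=\sum_j\xi_j\psi(x/h-j),
$$
and first take the $\xi_j$ to be independent standard normal variables. Given the design, the data are centred normal with covariance
$$
\mathcal C_\nu=I_n\otimes\Sigma_\nu+Q\otimes w_\nu w_\nu^{\mathsf T}.
$$
Here $Q$ is a correlation matrix with $Q_{ii'}=0$ whenever $\|X_i-X_{i'}\|_\infty\ge2h$. By (A.2),
$$
\Delta:=\mathcal C_1-\mathcal C_0=(Q-I_n)\otimes(w_1w_1^{\mathsf T}-w_0w_0^{\mathsf T}).
$$
The two directed divergences sum to $\operatorname{tr}(\mathcal C_0^{-1}\Delta\mathcal C_1^{-1}\Delta)/2\le C\|\Delta\|_F^2$. Since $E\|Q-I_n\|_F^2\le Cn^2h^p$, the inequalities of Pinsker and Jensen give
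$$
\mathrm{TV}\le C\delta nh^{p/2}\le Cc.\tag{A.4}
$$

*Step 5: bounded coefficients.* Choose an even integer $q$ with $nh^{aq}\to0$. Gauss–Hermite quadrature provides a finitely supported law whose first $q-1$ moments are those of $N(0,1)$. In each mixture, replace the $\xi_j$ one at a time by independent variables with this law.

Let $n_j$ count the subjects with $\psi(X_i/h-j)\ne0$. Condition on the design and on all coefficients except $\xi_j$. After centring and whitening, the data are standard normal noise plus $\xi_j$ times a vector of length $g_j\le Cn_j^{1/2}h^a$. Only the coordinate along this vector depends on $\xi_j$, and its density is $E\phi(\cdot-g_j\xi_j)$. By Taylor's formula with integral remainder and moment matching, the replacement changes this density by at most $Cg_j^q$ in $L^1$.

Each $n_j$ is binomial with mean at most $2^p$, so $En_j^{q/2}\le CEn_j$. Also $\sum_jn_j\le2^pn$. All the replacements together therefore change each mixture by at most $Cnh^{aq}=o(1)$ in total variation.

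With bounded coefficients, for every $s\in(0,1]$,
$$
|\xi(x)-\xi(x')|\le C\{1\wedge(\|x-x'\|_\infty/h)\}\le Ch^{-s}\|x-x'\|_\infty^s.
$$
The divergence between the $k$th margins at $x$ and $x'$ is $w_{\nu k}^2\{\xi(x)-\xi(x')\}^2/(2\Sigma_{\nu,kk})$. The first coordinates of $w_0$ and $w_1$ are bounded by $Cc^{1/2}h^a$ and $Cc^{1/2}h^{a'}$, using $a'=a$ in the neutral case. The other coordinates are bounded by $Cc^{1/2}h^b$.

For small $c$, the two priors are thus supported on the required classes. By (A.4), the average power is at most $\omega+Cc+o(1)$. ∎

### A.5. Proof of Theorem 2

Inverting $R=R(\theta)$ gives $(R^{-1})_{11}=1+\alpha^2+\gamma^2$. The $(1,2)$, $(1,3)$ and $(2,3)$ entries of $-R^{-1}$ have the signs of $\alpha-\beta\gamma$, $\gamma$ and $\beta$. By the cofactor formula,
$$
\Pi(\rho)=(\rho_{12}-\rho_{13}\rho_{23})(\rho_{13}-\rho_{12}\rho_{23})(\rho_{23}-\rho_{12}\rho_{13})
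$$
has the sign of $\beta\gamma(\alpha-\beta\gamma)$.

(i) First suppose that this sign is positive, so that $\alpha\gamma/\beta>\gamma^2$. Then
$$
\rho_{23}/G=1+\alpha^2+\alpha\gamma/\beta>(R^{-1})_{11}.
$$
Put $w_0=((G/\rho_{23})^{1/2},0,0)^{\mathsf T}$ and $w_1=0$. Since $w_0^{\mathsf T}R^{-1}w_0<1$, the matrix $\Sigma_0=R-w_0w_0^{\mathsf T}$ is positive definite. As in Step 2, it has $\beta=0$.

Apply the construction of Step 3, using the margins of $P$ as working margins. Every resulting null law has margins $F_2,F_3$, and their mixture is within $n^2/J$ of $P^n$ in total variation. Letting $J\to\infty$ proves the claim.

The remaining cases, $\gamma=0$ and $\gamma=\alpha/\beta$, are the endpoints of the interval of $\gamma$ just treated. They follow because, for fixed $n$ and fixed margins, the power of any test is continuous in $\gamma$.

(ii) The scores $Z_2,Z_3$ are observable throughout the class. Let $s_0(x)$ be the conditional median of $S$ under $P$, and put $g=(\pi/2)^{1/2}\operatorname{sign}\{S-s_0(X)\}$. Let $\check\rho=(\check\rho_{12},\check\rho_{13},\check\rho_{23})$ be the sample means of $(gZ_2,gZ_3,Z_2Z_3)$, truncated to $[-1,1]$.

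Under any law in the class, $g$ is almost surely a function of $(Z_1,X)$, and $E(Z_k\mid Z_1,X)=\rho_{1k}Z_1$. The three population means are therefore
$$
\rho^*=(\lambda\rho_{12},\lambda\rho_{13},\rho_{23}),\qquad\lambda=E(gZ_1)\in[-1,1].
$$
Each summand has variance at most 2. If $\alpha=0$, then $\rho_{12}^*=0$. If $\beta=0$, then
$$
\Pi(\rho^*)=\lambda^2(1-\lambda^2)A^2(1-\rho_{12}^2)(1-\rho_{13}^2)\ge0.
$$

Reject when $|\check\rho_{12}|>Kn^{-1/2}$ and $\Pi(\check\rho)<-Kn^{-1/2}$. Since $\Pi$ is Lipschitz on $[-1,1]^3$, Chebyshev's inequality gives level $\omega$ for every $n$, with $K$ depending only on $\omega$. Under $P$ we have $\lambda=1$, $\rho_{12}\ne0$ and $\Pi(\rho)<0$, so the power tends to one. ∎

## References

Balakrishnan, S., Kennedy, E. & Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bekker, P. A. & de Leeuw, J. (1987). The rank of reduced dispersion matrices. *Psychometrika* **52**, 125–35.

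Chen, C., He, Y., Wang, H. J., Xu, G. & Song, P. X.-K. (2024). Quantile mediation analytics. arXiv:2412.15401.

Chen, D., Hore, R. & Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390–420.

Gijbels, I., Omelka, M. & Veraverbeke, N. (2015). Estimation of a copula when a covariate affects only marginal distributions. *Scand. J. Statist.* **42**, 1109–26.

Hao, W., Chen, C. & Song, P. X.-K. (2025). A class of directed acyclic graphs with mixed data types in mediation analysis. *Can. J. Statist.*

Hore, R., Soloff, J. A., Barber, R. F. & Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv preprint.

Kim, I., Neykov, M., Balakrishnan, S. & Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* **50**, 3388–414.

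Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41**, 351–60.

Portier, F. & Segers, J. (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. *J. Mult. Anal.* **166**, 160–81.

Quade, D. (1974). Nonparametric partial correlation. In *Measurement in the Social Sciences*, Ed. H. M. Blalock. Chicago: Aldine.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–21.

Shah, R. D. & Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48**, 1514–38.

Shen, Y., Gao, C., Witten, D. & Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–618.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600.

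Valeri, L. et al. (2017). Misclassified exposure in epigenetic mediation analyses. Does DNA methylation mediate effects of smoking on birthweight? *Epigenomics* **9**, 253–65.

Zhao, X., Lynch, J. G. & Chen, Q. (2010). Reconsidering Baron and Kenny: myths and truths about mediation analysis. *J. Consumer Res.* **37**, 197–206.
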